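# Spearman Risk Minimization by Counting Pairwise Wins

Claude

*Autonomous unpublished manuscript*

**Abstract**

In label ranking, a common way to turn pairwise preference probabilities into a ranking is to sort the labels by their weighted votes. Brinker, Fürnkranz and Hüllermeier showed that this rule minimizes the expected sum of squared rank differences. We give a proof that consists of three equalities and one comparison of two numbers per pair of labels. Up to an affine transformation, the risk of a ranking is obtained by adding, over all pairs, the score of the label placed first. Sorting optimizes all of these terms at once. The proof needs no rearrangement inequality, exchange argument or separate treatment of ties. It also yields all minimizers and the exact excess risk of every other ranking.

## 1. Introduction

Preferences are often easiest to learn for two alternatives at a time, even when the desired prediction is an ordering of all of them. A learner that works in this way must combine its pairwise judgments, and the rule it uses should suit the loss by which it is evaluated.

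For *ranking by pairwise comparison* (RPC), the main result of Brinker et al. (2007, Theorem 5) provides such a guarantee. Given the true pairwise probabilities, weighted voting minimizes the expected Spearman distance. Their proof identifies the scores with expected ranks, performs a bias–variance decomposition, and applies a rearrangement lemma. A shorter route, familiar in statistics, replaces the decomposition by a direct expansion of the square. It still leaves an optimization problem over permutations, which is solved by the rearrangement inequality.

The purpose of this note is to remove that optimization step. We describe both the observed ranking and the *predicted* one by the number of comparisons that each label wins. For the observed ranking, this count produces the votes. For the predicted ranking, it splits the risk into one term per pair. The counting device is known from other problems, and our contribution is its use to shorten this proof.

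Section 2 recalls the voting procedure. Section 3 contains the proof and some consequences. Section 4 compares the argument with earlier ones, and Section 5 concludes.

### 1.1 Notation

A ranking of the labels $\lambda_1,\dots,\lambda_m$ is a permutation $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of $\lambda_i$. We say that $\lambda_i$ *wins* against $\lambda_j$ if $\tau(i)<\tau(j)$. The number of wins of $\lambda_i$ is thus

$$
w_\tau(i)\;=\;\#\{j \mid \tau(i)<\tau(j)\}\;=\;m-\tau(i). \tag{1}
$$

In every ranking, these numbers are $0,1,\dots,m-1$ in some order. Their squares therefore always sum to $C=0^2+1^2+\dots+(m-1)^2$.

## 2. Label Ranking by Weighted Voting

Fix an instance $x$, and let its observed ranking $\tau$ follow an arbitrary distribution $\mathbb P(\cdot\mid x)$ on $\mathcal S_m$. All expectations refer to this distribution. The pairwise probabilities and the *scores*, or weighted votes, are

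$$
p_{ij}=\mathbb P\big(\tau(i)<\tau(j)\mid x\big),\qquad S_i=\sum_{j\ne i}p_{ij}.
$$

When its binary models return the $p_{ij}$, RPC sorts the labels by decreasing score and breaks ties arbitrarily. Its possible outputs are the rankings $\sigma$ for which

$$
\sigma(i)<\sigma(j)\quad\Longrightarrow\quad S_i\ge S_j. \tag{2}
$$

## 3. Formal Analysis

### 3.1 Spearman Rank Correlation

The Spearman distance is

$$
D(\sigma,\tau)=\sum_{i=1}^m\big(\sigma(i)-\tau(i)\big)^2 .
$$

For $m\ge2$, the rank correlation is $1-6D/(m(m^2-1))$. Maximizing its expectation is hence the same as minimizing the *risk* $\mathbb E\,D(\sigma,\tau)$.

**Theorem 1** *For every distribution of $\tau$ on $\mathcal S_m$, a ranking $\sigma\in\mathcal S_m$ minimizes $\mathbb E\,D(\sigma,\tau)$ if and only if it satisfies (2).*

**Proof:** Since $w_\tau(i)$ counts the wins of $\lambda_i$, its expectation is $\sum_{j\neq i}p_{ij}=S_i$. Therefore,

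$$
\begin{aligned}
\mathbb E\,D(\sigma,\tau)
&=\mathbb E\sum_i\big(w_\sigma(i)-w_\tau(i)\big)^2\\
&=2C-2\sum_i w_\sigma(i)\,S_i\\
&=2C-2\sum_{(i,j):\,\sigma(i)<\sigma(j)}S_i\\
&\ge 2C-2\sum_{i<j}\max(S_i,S_j).
\end{aligned}
\tag{3}
$$

The third line writes $S_i$ once for each win of $\lambda_i$ in $\sigma$, so every pair of labels contributes the score of its winner. The last line does not depend on $\sigma$. It is attained exactly when no winner has a smaller score than its opponent. This is condition (2), which sorting achieves. $\square$

Brinker et al. state their theorem in terms of $s_i=m-S_i$: a ranking is optimal if $\sigma(i)\le\sigma(j)$ whenever $s_i\le s_j$. Every such ranking satisfies (2), so Theorem 1 contains their result. In addition, it gives the converse and explicitly covers every way of breaking ties.

The last line of (3) is the minimal risk. The same calculation tells us the cost of any other prediction.

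**Corollary 1** *The risk of any $\sigma\in\mathcal S_m$ exceeds the minimal risk by exactly*

$$
2\sum_{(i,j):\,\sigma(i)<\sigma(j)}\max(S_j-S_i,\,0). \tag{4}
$$

**Proof:** Subtract the fourth line of (3) from the third, pair by pair. $\square$

### 3.2 Kendall's tau

A comparison with Kendall's distance, the number of discordant pairs, shows why it is enough to look at one pair at a time. The expectation of that distance is

$$
\binom m2-\sum_{(i,j):\,\sigma(i)<\sigma(j)}p_{ij}.
$$

Here, placing $\lambda_i$ before $\lambda_j$ earns $p_{ij}$, and the best choices for the individual pairs may form a cycle. In (3), the same decision earns $S_i$, whatever the opponent. The best choices are then made by comparing real numbers attached to the labels, so one ranking can realize all of them.

### 3.3 Connections with Voting Theory

Let $\tau$ be drawn uniformly from a list of ballots $\tau_1,\dots,\tau_n$. Then $nS_i=\sum_k w_{\tau_k}(i)$ is the Borda score of $\lambda_i$. Theorem 1 says that the minimizers of $\sum_k D(\sigma,\tau_k)$ are precisely the Borda rankings.

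For example, suppose three voters report $\lambda_1\succ\lambda_2\succ\lambda_3$ and two report $\lambda_2\succ\lambda_3\succ\lambda_1$. Then $C=5$ and $(S_1,S_2,S_3)=(\frac65,\frac75,\frac25)$, so the minimal risk is

$$
10-2\left(\tfrac75+\tfrac65+\tfrac75\right)=2 .
$$

Indeed, the Borda ranking $\lambda_2\succ\lambda_1\succ\lambda_3$ is at distance $2$ from each ballot.

## 4. Related Work

The least-squares property of ranking by rank sums is older than label ranking. It appears in Kendall's monograph (Kendall, 1955), and Cook and Seiford (1982) examine what changes when the consensus may contain ties.

The shortest established proof known to us uses the constant norm of rank vectors to reduce the risk to a scalar product with the mean ranks. This reduction is used, for instance, for the Mallows model with Spearman distance (Crispino et al., 2022), and the second line of (3) is the same expansion. The scalar product is then optimized by the rearrangement inequality, which states that $\sum_i a_i b_{\pi(i)}$ is largest when the two sequences are similarly ordered (Hardy et al., 1952, Theorem 368).

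That inequality contains the whole optimization, so a self-contained proof has to establish it. Usually one picks a misordered pair, computes the effect of exchanging it, concludes by iteration or extremality, and checks that the order within ties is immaterial. Alternatively, one relabels, sums by parts and compares partial sums. In (3), this work is replaced by the definition (1) and the inequality $a\le\max(a,b)$. No ranking is modified or compared with a second candidate. Table 1 summarizes the difference.

| | reduction of the risk | optimization over rankings |
|---|---|---|
| Brinker et al. (2007) | expected-rank lemma, bias–variance decomposition, second expansion | rearrangement argument |
| scalar-product proof | conversion of votes to mean ranks, one expansion | rearrangement inequality, proved by exchanges or summation by parts |
| this note | expected wins, one expansion | $a\le\max(a,b)$ for each pair |

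Table 1: Steps in three proofs of the optimality of weighted voting

The closest work in method comes from online learning. Ailon (2013, Sections 2 and 5) replaces a linear ranking loss, including negative Spearman correlation, by a pairwise loss of the form (4). He shows by adjacent exchanges that the two differ by a constant, so Corollary 1 is essentially his identity with a different derivation. His lower-bound argument also counts the optimal loss over pairs. Ailon et al. (2013) write the scalar product with a centered rank vector as a sum of signed score differences over pairs, from which Theorem 1 can also be deduced. The third line of (3) is a one-sided version of their decomposition. Counting only wins makes centering and signed terms unnecessary, and the same count supplies the link to the votes.

Similar counting is classical elsewhere. On a single machine, each pair of jobs contributes the length of the earlier job to the total waiting time, which is a folklore explanation of the shortest-job-first rule (see Smith, 1956, for the rule). Geometrically, it reflects the representation of the permutohedron as a sum of line segments (Ziegler, 1995). Expressions for Spearman's coefficient through weighted inversions go back at least to Durbin and Stuart (1951).

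More recently, Fujishige and Nakada (2026) have given a short least-squares account of scoring rules. They minimize over all of $\mathbb R^m$, where the solution is the mean score vector. This is a different problem from that of Theorem 1, in which the prediction must be a permutation.

## 5. Conclusions

When rankings are described by their numbers of wins, the Spearman risk becomes a constant minus twice the total score of the pairwise winners. The optimality of weighted voting follows because sorting gives every pair to a label of maximal score within that pair. The theorem and the pairwise counting idea were both known. Combining them removes the rearrangement step from the usual proof and leaves the single calculation (3), from which the minimizers, the minimal risk and the excess risk can all be read off.
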